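\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\up}{{\uparrow}}
\newcommand{\NE}{\mathrm{NE}}
\newcommand{\NW}{\mathrm{NW}}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\Max}{\textsc{Max}}
\newcommand{\Cross}{\textsc{Cross}}
\newcommand{\Quadrant}{\textsc{Quadrant}}
\newcommand{\Stored}{\mathrm{Stored}}

\title{Large-scale Venn--Abers prediction\\ with two and more scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This paper asks whether inductive Venn--Abers predictors remain
  computationally efficient when they calibrate several scores at once.
  For two scores they do: after $O(k\log^2k)$ work on a calibration set of size
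  $k$, the exact prediction for any test object takes time $O(\log^2k)$, whereas
  previously it required a new isotonic regression. For three scores any
  comparable algorithm would give an exponential improvement on exhaustive
  search for the satisfiability of arbitrary Boolean formulas. For four or more
  scores and subquadratic preprocessing, refitting from scratch is essentially
  optimal under the orthogonal vectors hypothesis. The obstacle is exactness:
  for any fixed number of scores and any fixed accuracy, a conservative version
  of the prediction can be found in polylogarithmic time after almost linear
  preprocessing.
\end{abstract}

\section{Introduction}

An inductive Venn--Abers predictor (IVAP) converts the score of a test object
into a pair of probabilities $(p_0,p_1)$. It adds the object to a calibration
set of size $k$, once with each label, and reads off the two fitted values of
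isotonic regression. The value that corresponds to the true label is perfectly
calibrated \cite{VP,VPF}. Taken literally, this definition requires two new fits
for every test object. Vovk, Petej, and Fedorova (\cite{VPF}, Proposition~2)
made the method usable on a large scale by showing that, after preprocessing in
time $O(k\log k)$, each prediction takes time $O(\log k)$.

In a remark in their Section~2, prompted by Vapnik's idea of synergy between
learning algorithms, they propose to combine several scoring algorithms by
ordering the vectors of their scores coordinatewise. They note that validity is
preserved. Our question is whether computational efficiency is preserved as
well.

Their algorithm does not carry over. It relies on the cumulative sum diagram,
which needs a linear order, and it writes down the whole prediction rule, which
for two scores can have quadratic size. Indeed, if the calibration scores are
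$(i,-i)$, $i=1,\dots,k$, and all labels are $0$, then $1/p_1-1$ is the number of
calibration scores above the test score, and this function has $\Theta(k^2)$
rectangular pieces. To our knowledge, the best available method has been to
refit for each test object.

The answer depends on the number $d$ of scores:
\begin{itemize}
\item
  For $d=2$, preprocessing in time $O(k\log^2k)$ allows exact predictions in
  time $O(\log^2k)$. The preprocessing costs as much as a single fit by Stout's
  method \cite{Stout13}.
\item
  For $d=3$, polylogarithmic prediction time requires preprocessing time
  $k^{2-o(1)}$, and almost linear preprocessing requires prediction time
  $k^{1/3-o(1)}$, unless satisfiability of general Boolean formulas can be
  decided exponentially faster than by exhaustive search.
\item
  For $d\ge4$, truly subquadratic preprocessing requires prediction time
  $k^{1-o(1)}$, unless the orthogonal vectors hypothesis fails. This matches
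  the cost of refitting.
\item
  For every fixed $d$, almost linear preprocessing allows us to enclose
  $[p_0,p_1]$ to within $\epsilon$ in time $O(\epsilon^{-3}\log^{d+2}k)$.
\end{itemize}

Section~\ref{sec:IVAP} contains definitions and a description of $p_1$ on which
all our proofs are based. Sections~\ref{sec:two} and~\ref{sec:three} treat two
and more than two scores, respectively, and Section~\ref{sec:approx} treats
approximate predictions. In Section~\ref{sec:comparison} we compare our results
and techniques with earlier ones.

\section{IVAPs with several scores}\label{sec:IVAP}

Fix $d$. For $s,s'\in\mathbb{R}^d$ we write $s\preceq s'$ if no coordinate of
$s$ exceeds the corresponding coordinate of $s'$, and we then say that $s'$ is
\emph{above} $s$. The \emph{isotonic regression} of observations
$(s_1,y_1),\dots,(s_k,y_k)\in\mathbb{R}^d\times\{0,1\}$ is the vector $f$
minimizing $\sum_i(y_i-f_i)^2$ subject to $f_i\le f_j$ whenever
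$s_i\preceq s_j$. The \emph{IVAP with $d$ scores} works as follows:
\begin{itemize}
\item
  The $d$ scoring algorithms, trained beforehand, give score vectors
  $s_1,\dots,s_k$ to the calibration objects, whose labels are $y_1,\dots,y_k$.
  Ties are allowed.
\item
  For a test object with score vector $s$ and for $y\in\{0,1\}$, the number
  $p_y(s)$ is the last component of the isotonic regression of
  $(s_1,y_1),\dots,(s_k,y_k),(s,y)$.
\end{itemize}
Negating all scores and flipping all labels turns $p_0$ into $1-p_1$, so we only
discuss $p_1$. We assume $k\ge2$. Running times refer to a random access machine
with words of $O(\log k)$ bits that compares coordinates of scores at unit cost.
They do not include the time taken by the scoring algorithms.

A set $U$ of observations is an \emph{upper set} if $i\in U$ and
$s_i\preceq s_j$ imply $j\in U$. An example is $\up s:=\{i:s\preceq s_i\}$.
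Define the \emph{weight} of a set at the threshold $t$, and the largest weight
of an upper set, by
\[
  w_t(U):=\sum_{i\in U}(y_i-t),
  \qquad
  \Phi(t):=\max_{U\text{ upper}}w_t(U).
\]
We write $w(U)$ for the affine function $t\mapsto w_t(U)$, and $\Phi_E$ for the
function $\Phi$ computed from a subset $E$ of the observations. The first lemma
is classical (cf.\ \cite{BBBB}).

\begin{lemma}\label{lem:level}
  The set $\{i:f_i>t\}$ is the smallest upper set of weight $\Phi(t)$. Each
  value of $f$ is the average label of the observations at which it is taken.
\end{lemma}

\begin{proof}
  Increasing $f$ by a constant on an upper set $U$ preserves the constraints,
  and so $\sum_{i\in U}(y_i-f_i)\le0$. On $\{f>t\}$ we can also decrease $f$
  slightly, so for this set the sum is $0$. This gives the second statement,
  and also
  \[
    w_t(U)\le\sum_{i\in U}(f_i-t)\le\sum_i(f_i-t)^+=w_t(\{f>t\}).
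  \]
  Equality requires $U\supseteq\{f>t\}$.
\end{proof}

\begin{lemma}\label{lem:test}
  For $t<1$, we have $p_1(s)>t$ if and only if some upper set $U\supseteq\up s$
  of calibration observations satisfies
  \begin{equation}\label{eq:test}
    w_t(U)+1-t>\Phi(t).
  \end{equation}
\end{lemma}

\begin{proof}
  Let $I$ be the largest weight of an upper set containing $\up s$, and $O$ the
  largest weight of an upper set disjoint from $\{i:s_i\preceq s\}$. After
  $(s,1)$ is added, the best upper set containing it has weight $I+1-t$, and the
  best one not containing it has weight $O$. By Lemma~\ref{lem:level},
  $p_1(s)>t$ is equivalent to $I+1-t>O$. An upper set that meets
  $\{i:s_i\preceq s\}$ contains $\up s$, whence $\Phi(t)=\max(I,O)$. As
  $I+1-t>I$, we may replace $O$ by $\Phi(t)$.
\end{proof}

Threshold tests determine $p_1(s)$ exactly. Let $T$ be the least power of $2$
exceeding $2(k+1)^2$, and call $\{0,1/T,\dots,(T-1)/T\}$ the \emph{grid}. By
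Lemma~\ref{lem:level}, $p_1(s)\in(0,1]$ is a fraction with denominator at most
$k+1$. Bisection finds the largest grid point $t<p_1(s)$ in $O(\log k)$ tests.
Then $p_1(s)$ is the only such fraction in $(t,t+1/T]$. By Legendre's theorem it
is a convergent of the continued fraction of $t$, and so Euclid's algorithm
finds it in time $O(\log k)$.

Let us also record the cost of refitting. A range tree (\cite{BCKO}, Chapter~5)
represents the relation $s_i\preceq s_j$ as a union of complete bipartite
relations whose sides have total size $O(k\log^dk)$. Inserting a hub vertex
into each of them gives a network with $O(k\log^dk)$ arcs (cf.\ \cite{Stout15}).
The smallest upper set of largest weight is then found by one maximum flow
computation \cite{Picard}. Maximum flows with polynomially bounded integer
capacities can be found in almost linear time \cite{Chen,Brand}. Hence $p_1(s)$
can be computed from scratch in time $k^{1+o(1)}$.

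\section{Two scores}\label{sec:two}

\begin{proposition}\label{prop:two}
  For $d=2$, the calibration set can be preprocessed deterministically in time
  and space $O(k\log^2k)$ so that, for any test score $s$, the exact prediction
  $(p_0(s),p_1(s))$ is computed in time $O(\log^2k)$.
\end{proposition}

The proof occupies this section. We first reduce the test \eqref{eq:test} to the
evaluation of $\Phi_E$ for quadrants $E$. We then show that the quadratically
many functions $\Phi_E$ are obtained from each other by cutting and pasting, so
that they can share their storage.

Merge the observations with equal score vectors into $n\le k$ \emph{points}.
Replace each point by the pair $(u,v)$ of its ranks in the two lexicographic
orders (first coordinate first, and second coordinate first). One vector is
above another exactly when it is at least as large in both lexicographic orders.
So the partial order is unchanged, and now each row and each column of
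$\{1,\dots,n\}^2$ contains one point. For a test score $s$, let $a$ and $b$ be
the numbers of points strictly preceding $s$ in the two orders; they are found
by binary search. They split the points into four quadrants:
\begin{align*}
  \NW(a,b)&:=\{u\le a,\ v>b\}, & \NE(a,b)&:=\{u>a,\ v>b\}=\up s,\\
  \SW(a,b)&:=\{u\le a,\ v\le b\}, & \SE(a,b)&:=\{u>a,\ v\le b\}.
\end{align*}

\begin{lemma}\label{lem:quadrants}
  Let $\mu:=\max\{p_1(s_i):i\in\SW\}$, with $\max\emptyset:=-\infty$. For $t<1$,
  we have $p_1(s)>t$ if and only if $\mu>t$ or
  \begin{equation}\label{eq:quadrants}
    w_t(\NE)+\Phi_{\NW}(t)+\Phi_{\SE}(t)+1-t>\Phi(t).
  \end{equation}
\end{lemma}

\begin{proof}
  No point of $\NW$ is comparable with a point of $\SE$. The upper sets that
  contain $\NE$ and avoid $\SW$ are therefore the unions of $\NE$, an upper set
  of $\NW$, and an upper set of $\SE$. So \eqref{eq:quadrants} says that one of
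  them satisfies \eqref{eq:test}. The other upper sets containing $\NE$ are
  exactly those that contain $\up s_i$ for some $i\in\SW$. By
  Lemma~\ref{lem:test} applied to $s_i$, one of these satisfies \eqref{eq:test}
  if and only if $\mu>t$.
\end{proof}

Let $H$ be the least power of $2$ with $H\ge n$, and put
$A_{a,b}:=\Phi_{\NW(a,b)}$ for $0\le a\le n$ and $0\le b\le H$. Thus $A_{a,H}=0$
and $A_{n,0}=\Phi$. We identify a rectangle with the set of points in it.

\begin{lemma}\label{lem:strip}
  Let $u\le a$ and $l<r$, and suppose that $(u,a]\times(l,r]$ contains no
  points. Put $R:=(u,a]\times(r,H]$ and $G:=A_{u,l}+w(R)$. Then
  \[
    A_{a,l}=\max(G,A_{a,r}),
  \]
  and the difference $G(t)-A_{a,r}(t)$ is nonincreasing in $t$.
\end{lemma}

\begin{proof}
  Put $X:=(0,u]\times(l,r]$. The quadrant $\NW(a,l)$ is the disjoint union of
  $\NW(u,l)$ and $R$, and also of $X$ and $\NW(a,r)$. Both $R$ and $\NW(a,r)$
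  are upper sets of it. Let $\mathcal{U}$ be the family of its upper sets that
  contain $R$, and $\mathcal{V}$ the family of those that avoid $X$. The largest
  weights in these families are $G(t)$ and $A_{a,r}(t)$, respectively. Every
  point of $R$ is above every point of $X$, so every upper set belongs to at
  least one of the families. This proves the formula.

  Let $t<t'$. Take $U\in\mathcal{U}$ of largest weight at $t'$ and
  $V\in\mathcal{V}$ of largest weight at $t$. Since $U\cup V\in\mathcal{U}$ and
  $U\cap V\in\mathcal{V}$,
  \begin{align*}
    G(t)+A_{a,r}(t')
    &\ge w_t(U\cup V)+w_{t'}(U\cap V)\\
    &=w_{t'}(U)+w_t(V)+(t'-t)\,|U\setminus V|
    \ge G(t')+A_{a,r}(t).\qedhere
  \end{align*}
\end{proof}

\subsection*{Computational details}

We only need our functions on the grid. Halving the grid repeatedly produces its
\emph{blocks}. A \emph{table} of a function on a block is a record containing an
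affine function $\ell$, the value of the represented function at the first point
of the block, and possibly two pointers to tables on the two halves of the
block. A table without pointers represents $\ell$. A table with pointers
represents $\ell$ plus the concatenation of the two functions pointed to.
Records are never modified, so different tables can share them.

\begin{lemma}\label{lem:tables}
  An affine function can be added to a table in time $O(1)$, and a table can be
  evaluated at a grid point in time $O(\log k)$. Given tables of $G$ and $G'$
  such that $G-G'$ is nonincreasing, a table $\Max(G,G')$ of their maximum can
  be built in time and additional space $O(\log k)$.
\end{lemma}

\begin{proof}
  To add an affine function, make a modified copy of the top record. To
  evaluate, sum the affine functions along a path. The tables of the
  restrictions of a function to the two halves of its block are obtained in time
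  $O(1)$: add $\ell$ to the two tables pointed to or, if there are none, make
  two records containing $\ell$.

  On a one-point block, $\Max$ returns the table with the larger value. On a
  larger block, restrict both tables to the halves and compare $G$ and $G'$ at
  the first point of the right half. If $G\ge G'$ there, the maximum is $G$ on
  the whole left half, and we recurse on the right half. Otherwise the maximum
  is $G'$ on the whole right half, and we recurse on the left half. In either
  case we join the two halves by a record with $\ell=0$. There is one recursive
  call at each of the $\log_2T$ levels.
\end{proof}

A \emph{strip} is one of the intervals $J=(l,r]$ of ordinates obtained by
halving $(0,H]$ repeatedly, down to length $1$. Each point lies in $O(\log k)$
strips, and each of $(0,b]$ and $(b,H]$ is a disjoint union of $O(\log k)$
strips. For every strip we keep the list of its points sorted by abscissa. We
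also build a layered range tree with partial sums (\cite{BCKO}, Chapter~5),
which returns the affine function $w(R)$ for any rectangle $R$ in time
$O(\log k)$. All this takes time and space $O(k\log k)$.

For every strip $J=(l,r]$ and every point $(u,v)$ with $v\in J$ we will store a
table $\Stored[J,u]$ of $A_{u,l}$. Given these, Algorithm~\ref{alg:cross} moves
the lower side of a quadrant across a strip in time $O(\log k)$. It is correct
by Lemmas~\ref{lem:strip} and~\ref{lem:tables}. Let $\Quadrant(a,b)$ be the
procedure that starts from the zero table and applies $\Cross(a,\cdot,\cdot)$ to
the strips partitioning $(b,H]$, from top to bottom. It returns a table of
$A_{a,b}$ in time $O(\log^2k)$.

\begin{algorithm}[ht]
  \caption{$\Cross(a,J,A)$: from $A_{a,r}$ to $A_{a,l}$, where $J=(l,r]$}
  \label{alg:cross}
  \begin{algorithmic}[1]
    \If{$J$ has no point with abscissa at most $a$}
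      \State\Return $A$
    \EndIf
    \State $u:=$ the largest abscissa, not exceeding $a$, of a point in $J$
    \State\Return $\Max\bigl(\Stored[J,u]+w((u,a]\times(r,H]),\,A\bigr)$
  \end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
  \caption{Computing the stored tables}
  \label{alg:store}
  \begin{algorithmic}[1]
    \For{each point $(u,v)$, in increasing order of $u$}
      \State $A:=\Quadrant(u,v)$
      \State $A:=\Max\bigl(A+w(\{(u,v)\}),\,A\bigr)$\label{ln:corner}
      \For{each strip $J\ni v$, in increasing order of length}
        \State $\Stored[J,u]:=A$
        \If{$J$ is the upper half of a strip whose lower half is $J'$}
          \State $A:=\Cross(u,J',A)$
        \EndIf
      \EndFor
    \EndFor
  \end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:store}
  Algorithm~\ref{alg:store} computes all the stored tables in time and space
  $O(k\log^2k)$.
\end{lemma}

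\begin{proof}
  None of the strips crossed while $(u,v)$ is processed contains $v$. So
  $\Cross$ only uses tables stored for earlier points. The point $(u,v)$ is
  incomparable with all other points of $\NW(u,v-1)$, and these form $\NW(u,v)$.
  Since the weight of a point decreases in $t$, the use of $\Max$ in
  line~\ref{ln:corner} is legitimate, and it produces $A_{u,v-1}$. This is the
  table required for the strip $(v-1,v]$. When we pass from $J$ to the strip
  twice as long, the lower end changes only if $J$ is the upper half, and then
  it moves across $J'$. Hence all stored tables are correct. Each point needs
  $O(\log k)$ operations, each taking time and space $O(\log k)$.

  It remains to bound the numbers involved. The affine functions along any path
  in a table of $A_{a,b}$ are the weights of disjoint subsets of $\NW(a,b)$.
  Indeed, restriction and joining preserve this property, and we only add the
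  weight of a set lying outside the quadrant of the table to which it is added.
  So all coefficients, and all values multiplied by $T$, are integers of
  $O(\log k)$ bits.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
  Run Algorithm~\ref{alg:store} twice, the second time with the coordinates
  interchanged. For any $(a,b)$ we can then obtain tables of $\Phi_{\NW}$,
  $\Phi_{\SE}$, and $\Phi$ in time $O(\log^2k)$. If $\mu$ is known,
  Lemma~\ref{lem:quadrants} decides whether $p_1(s)>t$ in time $O(\log k)$ for
  each grid point $t$. Bisection then gives $p_1(s)$ in time $O(\log^2k)$.

  To find $\mu$, keep along the list of each strip the running maxima of the
  values $p_1(s_i)$. Then $\mu$ takes one binary search in each of the
  $O(\log k)$ strips partitioning $(0,b]$. The values $p_1(s_i)$ and their
  running maxima are computed during preprocessing by the procedure just
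  described, in increasing order of abscissa. This is possible because the
  score of the point $(u,v)$ has $(a,b)=(u-1,v-1)$, so that its quadrant $\SW$
  contains only earlier points. These $n$ computations take time $O(k\log^2k)$.
\end{proof}

\begin{remark}
  Proposition~\ref{prop:two} applies fold by fold to the cross Venn--Abers
  predictors of \cite{VPF}. It also holds for labels in $[0,1]$ that are
  multiples of $1/B$, where $B$ is an integer bounded by a power of $k$: it
  suffices to take $T>2B^2(k+1)^2$. This covers a two-score version of the
  bounded Venn--Abers regressors of \cite{PV}.
\end{remark}

\section{Three and more scores}\label{sec:three}

Let $\alpha\ge1$ and $\beta\ge0$. An \emph{$(\alpha,\beta)$-implementation} of
the IVAP preprocesses any calibration set in time $O(k^\alpha)$ and then
computes each exact prediction in time $O(k^\beta)$. We relate such
implementations to two hypotheses.
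\begin{description}
\item[(F)]
  For no $\epsilon>0$ can the satisfiability of Boolean formulas of size $S$ in
  $n$ variables be decided in time $2^{(1-\epsilon)n}S^{O(1)}$.
\item[(OV)]
  For no $\epsilon>0$ can one decide in time $N^{2-\epsilon}D^{O(1)}$, given two
  lists of $N$ subsets of $\{1,\dots,D\}$, whether some set in the first list is
  disjoint from some set in the second.
\end{description}

\begin{proposition}\label{prop:three}
  Under \textup{(F)}, every $(\alpha,\beta)$-implementation for $d\ge3$
  satisfies $\alpha+3\beta\ge2$.
\end{proposition}

\begin{proposition}\label{prop:four}
  Under \textup{(OV)}, every $(\alpha,\beta)$-implementation for $d\ge4$
  satisfies $\alpha\ge2$ or $\beta\ge1$.
\end{proposition}

Constant coordinates can be appended to the scores, so it suffices to treat
$d=3$ and $d=4$, respectively.

\begin{remark}
  Bounds of this kind used to be derived from the strong exponential time
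  hypothesis. That hypothesis was refuted in 2026 by algorithms for CNFs of
  bounded width (see \cite{ETH}), and we do not use it. Neither (F) nor the
  orthogonal vectors hypothesis (OV) is among the refuted hypotheses listed in
  \cite{Refutations}, Section~1.3, and we know of no refutation. Hypothesis (F)
  concerns formulas of arbitrary depth and size, and its failure would imply
  that NEXP does not have formulas of polynomial size \cite{Williams}. The
  simulations behind the two propositions, Lemmas~\ref{lem:three}
  and~\ref{lem:four}, are unconditional.
\end{remark}

\subsection{Three scores evaluate formulas}

We first express the value of a formula as a maximum. Consider a rooted binary
tree whose leaves carry literals and some of whose internal nodes are
\emph{marked}. Under a truth assignment, the \emph{profit} of a set $J$ of
leaves is the number of true leaves in $J$ minus the number of marked nodes
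having a descendant in $J$. The \emph{value} of the tree is the largest profit,
the empty set being allowed.

\begin{lemma}\label{lem:tree}
  From a formula $F$ of size $S$ one can construct in time $S^{O(1)}$ a tree
  whose value under every assignment is the truth value, $0$ or $1$, of $F$.
\end{lemma}

\begin{proof}
  By Spira's theorem \cite{Spira}, $F$ can be rewritten in polynomial time as a
  formula of depth $O(\log S)$ in negations and binary conjunctions. Joining
  trees of values $x$ and $x'$ under an unmarked root gives the value $x+x'$,
  and under a marked root it gives $(x+x'-1)^+$. We build trees for every
  subformula $G$ and for $\neg G$ by induction. A literal is a single leaf, and
  negation swaps the two trees. For $G=G_1\wedge G_2$ use the identities
  \[
    G=(G_1+G_2-1)^+,\qquad \neg G=\neg G_1+(G_1+\neg G_2-1)^+ .
  \]
  The number of leaves at most triples at each level.
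\end{proof}

In the next construction, two coordinates of the test score select two partial
assignments. Moving these coordinates can only change $\up s$ by nested sets of
observations, so each selected bit comes with a drift. The third coordinate sets
the threshold at which the drift cancels.

\begin{lemma}\label{lem:three}
  Let $F(a,b,c)$ be a formula of size $S$ in three groups of variables. Let
  $a_1,\dots,a_N$, $b_1,\dots,b_N$, and $c_1,\dots,c_M$ be assignments to these
  groups. In time $NM^2S^{O(1)}$ one can construct a calibration set with $d=3$
  and the following property. For each pair $(i,j)$ there are a test score $s$
  and an integer $\tau$, both computable in constant time, such that
  \[
    p_1(s)>1/\tau
    \iff
    F(a_i,b_j,c_l)=1\text{ for some }l.
  \]
\end{lemma}

\begin{proof}
  Take $M$ copies of the tree of Lemma~\ref{lem:tree}, and substitute $c_l$ into
  the $l$th copy. Number the leaves of this forest $1,\dots,m$ from left to
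  right, so that $m=MS^{O(1)}$ and the leaves under any node form an interval.
  The truth value of leaf $u$ under $(a_i,b_j)$ depends on at most one of $i$
  and $j$. We can thus write it as $x_{ui}+x'_{uj}$ with
  $x_{ui},x'_{uj}\in\{0,1\}$.

  \emph{The calibration set.}
  Put $L:=6Nm$, $v_u:=2N+u$, and $V:=2N+m+1$. We call observations \emph{ones}
  and \emph{zeros} according to their labels. Leaf $u$ owns the following
  observations, where $v=v_u$:
  \begin{itemize}
  \item three ones, at $(v,-v,-v)$, $(-v,v,-v)$, and $(-v,-v,v)$;
  \item two \emph{piles} of $3L/2$ zeros each, at $(v,-v,v)$ and $(-v,v,v)$;
  \item for each $i=1,\dots,N$, three \emph{input} zeros at $(2i-1+x_{ui},v,-v)$
    and three at $(v,2i-1+x'_{ui},-v)$.
  \end{itemize}
  For each marked node, with leaves $u',\dots,u''$, add three \emph{gate} zeros
  at $(-v_{u'},-v_{u'},v_{u''})$. Finally, add one \emph{padding} zero at
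  $(V,V,-V-h)$ for each $h=1,\dots,2L$. The total size is $O(Nm^2)$.

  \emph{The order.}
  Let us find what lies above a one of leaf $u$. Such a score has a coordinate
  that is at least $v_u$ and no coordinate below $-v_u$. This excludes the
  padding. It also excludes the observations of any other leaf $u'$, since their
  largest coordinate is $v_{u'}$ and their smallest is $-v_{u'}$. Inspecting the
  remaining cases, we see that the other observations above
  \begin{itemize}
  \item $(v,-v,-v)$ are the first pile and the inputs $(v,\cdot,-v)$;
  \item $(-v,v,-v)$ are the second pile and the inputs $(\cdot,v,-v)$;
  \item $(-v,-v,v)$ are both piles and the gates of the marked ancestors of $u$.
  \end{itemize}

  \emph{The test score.}
  Given $(i,j)$, put $\tau:=L+i+j+1$ and $s:=(2i,2j,-V-h)$. The set $\up s$
  consists of $h$ padding zeros and some of the inputs. Of the $6N$ inputs of
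  leaf $u$, exactly
  \begin{equation}\label{eq:outside}
    3(i+j)-3(x_{ui}+x'_{uj})
  \end{equation}
  lie outside $\up s$. The total number of inputs in $\up s$ is between $0$ and
  $L$, so we can choose $h\in\{1,\dots,2L\}$ to make $|\up s|=\tau-1$. This
  takes constant time once the sums $\sum_ux_{ui}$ and $\sum_ux'_{uj}$ have been
  tabulated.

  \emph{The weights.}
  Let $t:=1/\tau$ and multiply all weights by $\tau$. Then every observation
  costs $1$, and every one also earns $\tau$. In maximizing the weight of an
  upper set, with or without the requirement that it contain $\up s$, we only
  choose which ones to include, and add the zeros that are forced.

  If exactly $e\in\{1,2\}$ ones of a leaf are included, they force at least $e$
  piles. Since $\tau\le L+2N+1\le3L/2$, dropping these ones does not decrease
  the weight. So we may assume that each leaf is taken whole or not at all.

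  A whole leaf earns $3\tau$ and has $3+3L+6N\ge3\tau$ observations. Hence
  $\Phi(t)=0$. Now require the upper set to contain $\up s$, which costs
  $\tau-1$. By \eqref{eq:outside}, adding the remaining observations of leaf $u$
  changes the scaled weight by
  \[
    3\tau-3-3L-3(i+j)+3(x_{ui}+x'_{uj})=3(x_{ui}+x'_{uj}).
  \]
  Each marked node with a chosen leaf under it costs a further $3$. So a set of
  leaves contributes three times its profit. By Lemma~\ref{lem:tree},
  \[
    \tau\max_{U\supseteq\up s}\bigl(w_t(U)+1-t\bigr)
    =3\,\bigl|\{l:F(a_i,b_j,c_l)=1\}\bigr|,
  \]
  the maximum being over upper sets. It remains to apply Lemma~\ref{lem:test}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
  Suppose $\alpha+3\beta<2$, and choose $\kappa$ with
  $\alpha<1/\kappa<2-3\beta$. Then $\kappa\in(1/2,1)$. Split the $n$ variables
  of a formula into groups of sizes $(2-\kappa)n/3$, $(2-\kappa)n/3$, and
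  $(2\kappa-1)n/3$, up to rounding. Apply Lemma~\ref{lem:three} to the lists of
  all assignments to these groups. The calibration set has size at most
  $2^{\kappa n}S^{O(1)}$, and $N^2$ predictions decide satisfiability. The total
  time is
  \[
    \bigl(2^{\alpha\kappa n}+2^{(4-\kappa(2-3\beta))n/3}\bigr)S^{O(1)}.
  \]
  Both coefficients of $n$ are less than $1$, which contradicts (F).
\end{proof}

\subsection{Four scores search graphs}

For a vertex $v$ of a directed graph, let $\rho(v)$ be the number of vertices
reachable from $v$, including $v$, plus the number of arcs whose tails are among
these vertices.

\begin{lemma}\label{lem:four}
  From a simple directed graph with vertices $1,\dots,n$ and $m$ arcs one can
  construct in linear time a calibration set with $d=4$ and $k=2(n+m)$ such
  that, for every vertex $v$,
  \[
    p_1(v,-v,v,-v)=\frac{\rho(v)+1}{2\rho(v)+1}.
  \]
\end{lemma}

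\begin{proof}
  Put $K:=n+1$. Each vertex and each arc gives a \emph{pair} of observations. A
  vertex $v$ gives a one at $(v,-v,v,-v)$ and a zero at $(K,K,v,-v)$. An arc
  $u\to v$ gives a one at $(u,-u,v,-v)$ and a zero at $(u,-u,K,K)$. In each pair
  the zero is above the one. So an upper set $U$ with $e$ ones has $|U|\ge2e$,
  with equality if and only if it is a union of pairs. In particular,
  $\Phi(t)=0$ for $t\ge1/2$, and for such $t$ condition \eqref{eq:test} reads
  $(e+1)/(|U|+1)>t$. This ratio exceeds $1/2$ only for unions of pairs, for
  which it equals $(e+1)/(2e+1)$ and decreases in $e$.

  A union of pairs is an upper set if and only if it contains, with each vertex,
  all arcs leaving that vertex and, with each arc, its head and all arcs with
  the same tail. The smallest such union containing the vertex $v$ has $\rho(v)$
  pairs. Lemma~\ref{lem:test} now gives the formula.
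\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:four}]
  We use the standard graph for this problem (cf.\ \cite{Borassi}). Its vertices
  are the sets $A_1,\dots,A_N$ of the first list, the elements $1,\dots,D$, and
  the sets $B_1,\dots,B_N$ of the second list. Its arcs are $A_i\to j$ for
  $j\in A_i$ and $j\to B_l$ for $j\in B_l$. Writing $\delta_j$ for the
  out-degree of $j$, we have
  \[
    \rho(A_i)=1+\sum_{j\in A_i}(2+\delta_j)
      +\bigl|\{l:A_i\cap B_l\ne\emptyset\}\bigr|.
  \]
  So $N$ predictions from a calibration set of size $O(ND)$ reveal whether there
  is a disjoint pair. The time is $O((ND)^\alpha+N(ND)^\beta)$, which
  contradicts (OV) if $\alpha<2$ and $\beta<1$.
\end{proof}

\section{Making approximate predictions}\label{sec:approx}

Any interval containing $[p_0,p_1]$ still contains a perfectly calibrated
prediction. We now show that a slightly larger interval can be found quickly.

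\begin{proposition}\label{prop:approx}
  Fix $d$, and let $q\ge2$ be an integer bounded by a fixed power of $k$. After
  preprocessing in time $k^{1+o(1)}$ one can compute, for any test score and in
  time $O(q^3\log^{d+2}k)$, numbers $\underline p_0$ and $\overline p_1$ with
  \[
    p_0-2/q<\underline p_0\le p_0,
    \qquad
    p_1\le\overline p_1<p_1+2/q.
  \]
\end{proposition}

The test observation brings at most one unit of excess, which has to be absorbed
by the calibration observations. We arrange that each observation that we visit
can absorb at least $1/q$, so that few have to be visited.

\begin{proof}
  \emph{Preprocessing.}
  Let $f$ be the isotonic regression of the calibration set. Put
  $g_i:=\lceil qf_i\rceil$ and $E_h:=\{i:g_i\le h\}$. By Lemma~\ref{lem:level},
  the complement of $E_h$ is the smallest upper set of largest weight at $h/q$.
  These sets are nested, so $g$ can be found by bisection on $h$, recursing
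  separately on $E_h$ and its complement. This takes $O(\log q)$ rounds, each
  consisting of maximum flow computations on disjoint sets of observations, as
  in Section~\ref{sec:IVAP}.

  If $V$ is an upper set of the level $\{g=h\}$, then $V\cup\{g>h\}$ is an upper
  set of the calibration set. Its weight at $h/q$ cannot exceed that of
  $\{g>h\}$, and so
  \begin{equation}\label{eq:Hall}
    \sum_{i\in V}(h-qy_i)\ge0.
  \end{equation}
  This implies Hall's condition for the following transportation problem: each
  one in the level sends $q-h$ units to zeros above it in the same level, and
  each zero receives at most $h$ units. Solve this problem for every level by a
  maximum flow through the hubs, and pair off the incoming and outgoing flow at
  each hub greedily. We obtain integers $\phi_{ij}\ge0$, at most $O(k\log^dk)$
  of them nonzero, such that $\phi_{ij}>0$ implies $s_i\preceq s_j$ and
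  $g_i=g_j$, and
  \[
    \sigma_i:=g_i-qy_i+\sum_j\phi_{ij}-\sum_j\phi_{ji}\ge0
    \quad\text{for all }i.
  \]
  We store the $\sigma_i$, lists of the nonzero $\phi_{ji}$ for each $i$, and a
  range tree for the points $(s_i,g_i)\in\mathbb{R}^{d+1}$. The total time is
  $k^{1+o(1)}$.

  \emph{An approximate threshold test.}
  For a test score $s$, let
  \[
    C(h,h'):=\min_V\sum_{i\in V}(h'-qy_i),
  \]
  where $V$ ranges over the upper sets of $E_h$ that contain $\up s\cap E_h$.
  Taking the union with an upper set of largest weight never decreases the
  weight of an upper set. So in Lemma~\ref{lem:test} with $t=h/q<1$ we may
  assume that $U$ contains the complement of $E_h$, and we obtain
  \begin{equation}\label{eq:exact}
    p_1(s)\le h/q\iff C(h,h)\ge q-h.
  \end{equation}
  Moreover,
  \begin{equation}\label{eq:sandwich}
    C(h-1,h-1)\le C(h-1,h)\le C(h,h).
  \end{equation}
  The first inequality is immediate. For the second, remove from an optimal $V$
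  for $C(h,h)$ its part in the level $\{g=h\}$, and use \eqref{eq:Hall}.

  Call $h\in\{1,\dots,q-1\}$ \emph{safe} if $C(h-1,h)\ge q-h$. Declare $q$ safe
  and $0$ unsafe. By \eqref{eq:exact} and \eqref{eq:sandwich}, $p_1\le h/q$ if
  $h$ is safe, and $p_1>(h-1)/q$ if it is not. Bisection finds, in $O(\log k)$
  tests, a safe $h$ such that $h-1$ is unsafe. We output $\overline p_1:=h/q$.

  \emph{Performing the test.}
  Consider the network on $E_{h-1}$ with an additional source and sink and with
  the following arcs:
  \begin{itemize}
  \item from the source to each $i\in\up s$, and from $i$ to each $j$ above it,
    of infinite capacity;
  \item from $i$ to $j$, of capacity $\phi_{ji}$, whenever this is positive;
  \item from $i$ to the sink, of capacity $h-g_i+\sigma_i\ge1$.
  \end{itemize}
  The source sides $V$ of its finite cuts are the sets allowed in the definition
  of $C(h-1,h)$. For such $V$ we have $\phi_{ij}=0$ whenever $i\in V$ and
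  $j\notin V$. The capacity of the cut is therefore
  \[
    \sum_{i\in V}(h-g_i+\sigma_i)+\sum_{i\in V,\,j\notin V}\phi_{ji}
    =\sum_{i\in V}(h-qy_i).
  \]
  So $h$ is safe if and only if $q-h$ successive augmentations by one unit are
  possible.

  We do not build the network. Each search for an augmenting path stops as soon
  as it discovers a vertex whose arc to the sink is not saturated. Call a vertex
  \emph{used} if it sends positive flow to the sink. There are fewer than $q$
  used vertices. Since all arcs to the sink have positive capacity, a search
  scans only the source and used vertices, and the current flow passes only
  through used vertices. Any arc from a scanned vertex to an unused one thus
  completes the search. When scanning a vertex it therefore suffices to list up
  to $q$ heads of its infinite arcs, up to $q$ heads of its arcs of the second
  kind, and its fewer than $q$ reverse residual arcs. The first list is supplied
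  by the range tree in time $O(\log^{d+1}k+q)$. A test has at most $q$ searches,
  each with at most $q$ scans, and so takes time $O(q^3+q^2\log^{d+1}k)$.
  Multiplying by the number of tests gives the stated bound.
\end{proof}

\begin{remark}
  For $q=5(k+1)^2$ the output determines $(p_0,p_1)$ exactly, by the continued
  fraction argument of Section~\ref{sec:IVAP}. Hence, under (F) and for $d\ge3$,
  the factor $q^3$ cannot be replaced by $q^{o(1)}$.
\end{remark}

\section{Comparison with other algorithms}\label{sec:comparison}

\subsection{Venn--Abers predictors and isotonic regression}

The later work on Venn--Abers predictors known to us extends them to other
labels and loss functions \cite{LA,PV} or improves their implementation
\cite{Manokhin}, with each isotonic regression fitted to a scalar score.
Algorithms for bivariate isotonic regression \cite{SWW,Stout13,Fernandes}
compute one fit. Stout's partitioning method \cite{Stout13} takes time
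$O(k\log^2k)$ for binary labels. For $k$ test objects, refitting by that method
takes time $O(k^2\log^2k)$, and Proposition~\ref{prop:two} reduces this to
$O(k\log^2k)$.

Partitioning methods are fast because the observations on the two sides of a
threshold can be treated separately, as in our preprocessing in
Section~\ref{sec:approx}. This does not suffice for an IVAP, since the side on
which an observation falls depends on the test object. Lemma~\ref{lem:strip}
lets us carry all thresholds through the dynamic programme at once. The tables
used for this combine familiar devices: concatenation of envelopes that cross
once \cite{OvL}, path copying \cite{DSST}, and affine maps stored in the nodes
of a tree, which were applied to isotonic regression in \cite{APS}.

\subsection{Flows and reductions}

By Lemma~\ref{lem:test}, an IVAP solves a minimum cut problem with a varying
source and a varying threshold. A similar contrast is known for maximum flows
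with one varying terminal. They can all be found in nearly linear time in planar
directed graphs \cite{LNSW}, whereas for general sparse directed graphs there
are reductions from satisfiability and orthogonal vectors (see \cite{KT}). The
planar algorithm does not apply here, as the graph of a two-dimensional order
need not be planar and our capacities depend on the threshold.

Lemma~\ref{lem:four} transfers the known hardness of counting reachable vertices
\cite{Borassi} by an embedding into $\mathbb{R}^4$ of the kind used for grid
intersection graphs \cite{CFHW}. The idea of reducing from general formulas
rather than from CNFs is due to \cite{AHVW}. Encoding arbitrary bits as
deviations from monotone growth is familiar from lower bounds for partially
dynamic problems \cite{Dahlgaard}; Lemma~\ref{lem:three} lets the fitted value
itself cancel the growth. Keeping a flow computation local by giving every
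vertex some capacity to the sink is a known technique in graph clustering
\cite{OZ}.

\section{Conclusion}

IVAPs are valid for any number of scores. Their computational efficiency
survives, up to a logarithmic factor, the passage from one score to two. Under
(F), it does not survive the passage from two to three, although approximate
predictions remain fast.

The lower bounds are conditional and concern the worst case, and we have not
tested the algorithms empirically. For $d=3$ and almost linear preprocessing we
leave a gap between the prediction times $k^{1/3-o(1)}$ and $k^{1+o(1)}$. It
would be interesting to know whether three scores allow exact predictions in
truly sublinear time.

\begin{thebibliography}{99}

\bibitem{AHVW}
A.~Abboud, T.~D. Hansen, V.~Vassilevska Williams, and R.~Williams.
Simulating branching programs with edit distance and friends.
In \emph{STOC}, 2016.

\bibitem{APS}
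P.~K. Agarwal, J.~M. Phillips, and B.~Sadri.
Lipschitz unimodal and isotonic regression on paths and trees.
arXiv:0912.5182, 2009.

\bibitem{BBBB}
R.~E. Barlow, D.~J. Bartholomew, J.~M. Bremner, and H.~D. Brunk.
\emph{Statistical Inference under Order Restrictions}. Wiley, 1972.

\bibitem{BCKO}
M.~de Berg, O.~Cheong, M.~van Kreveld, and M.~Overmars.
\emph{Computational Geometry: Algorithms and Applications}.
Springer, third edition, 2008.

\bibitem{Borassi}
M.~Borassi.
A note on the complexity of computing the number of reachable vertices in a
digraph. \emph{Information Processing Letters}, 116, 2016.

\bibitem{Brand}
J.~van den Brand, L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst Gutenberg,
S.~Sachdeva, and A.~Sidford.
A deterministic almost-linear time algorithm for minimum-cost flow.
In \emph{FOCS}, 2023.

\bibitem{CFHW}
S.~Chaplick, S.~Felsner, U.~Hoffmann, and V.~Wiechert.
Grid intersection graphs and order dimension. \emph{Order}, 35, 2018.

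\bibitem{Chen}
L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst Gutenberg, and S.~Sachdeva.
Maximum flow and minimum-cost flow in almost-linear time. In \emph{FOCS}, 2022.

\bibitem{Dahlgaard}
S.~Dahlgaard.
On the hardness of partially dynamic graph problems and connections to diameter.
In \emph{ICALP}, 2016.

\bibitem{DSST}
J.~R. Driscoll, N.~Sarnak, D.~D. Sleator, and R.~E. Tarjan.
Making data structures persistent.
\emph{Journal of Computer and System Sciences}, 38, 1989.

\bibitem{Fernandes}
P.~A. Fernandes.
Bivariate isotonic regression by dynamic programming. arXiv:2607.12629, 2026.

\bibitem{KT}
R.~Krauthgamer and O.~Trabelsi.
Conditional lower bounds for all-pairs max-flow. arXiv:1702.05805, 2017.

\bibitem{LA}
L.~van der Laan and A.~Alaa.
Generalized Venn and Venn-Abers calibration with applications in conformal
prediction. In \emph{ICML}, 2025. arXiv:2502.05676.

\bibitem{LNSW}
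J.~{\L}\k{a}cki, Y.~Nussbaum, P.~Sankowski, and C.~Wulff-Nilsen.
Single source -- all sinks max flows in planar digraphs. In \emph{FOCS}, 2012.

\bibitem{Manokhin}
V.~Manokhin.
pyconformal: exact and fast conformal prediction for tabular data and time
series. arXiv:2611.36063, 2026.

\bibitem{ETH}
MIT Hardness Group, J.~Brunner, E.~D. Demaine, F.~Frei, T.~Gomez, M.~Hecher,
J.~Li, and J.~Lynch.
ETH is dead, long live SH. arXiv:2611.02650, 2026.

\bibitem{OZ}
L.~Orecchia and Z.~A. Zhu.
Flow-based algorithms for local graph clustering. In \emph{SODA}, 2014.

\bibitem{OvL}
M.~H. Overmars and J.~van Leeuwen.
Maintenance of configurations in the plane.
\emph{Journal of Computer and System Sciences}, 23, 1981.

\bibitem{PV}
I.~Petej and V.~Vovk.
Inductive Venn-Abers and related regressors. arXiv:2605.06646, 2026.

\bibitem{Picard}
J.-C. Picard.
Maximal closure of a graph and applications to combinatorial problems.
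\emph{Management Science}, 22, 1976.

\bibitem{Refutations}
Rectangular $k$-wise matrix multiplication, triangle listing, and unified
fine-grained refutations. arXiv:2612.27091, 2026.

\bibitem{Spira}
P.~M. Spira.
On time-hardware complexity tradeoffs for Boolean functions.
In \emph{Fourth Hawaii International Conference on System Sciences}, 1971.

\bibitem{SWW}
J.~Spouge, H.~Wan, and W.~J. Wilbur.
Least squares isotonic regression in two dimensions.
\emph{Journal of Optimization Theory and Applications}, 117:585--605, 2003.

\bibitem{Stout13}
Q.~F. Stout.
Isotonic regression via partitioning. \emph{Algorithmica}, 66:93--112, 2013.

\bibitem{Stout15}
Q.~F. Stout.
Isotonic regression for multiple independent variables.
\emph{Algorithmica}, 71, 2015.

\bibitem{VP}
V.~Vovk and I.~Petej.
Venn--Abers predictors. In \emph{UAI}, 2014. arXiv:1211.0025.

\bibitem{VPF}
V.~Vovk, I.~Petej, and V.~Fedorova.
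Large-scale probabilistic prediction with and without validity guarantees.
arXiv:1511.00213, 2015. Conference version in \emph{NIPS}, 2015.

\bibitem{Williams}
R.~Williams.
Nonuniform ACC circuit lower bounds. \emph{Journal of the ACM}, 61, 2014.

\end{thebibliography}

\end{document}
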